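# A short proof of the convergence of Odir when a power of the matrix is definite

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $A$ be a real matrix such that the symmetric part of $A^s$ is positive or negative definite. Chronopoulos and Kincaid showed that, in exact arithmetic, the Odir method then cannot stall for a block of $s$ steps before reaching the solution. They deduced residual bounds for its restarted and continued versions. We obtain their theorem from one observation, read directly from the recurrences: $A^sr_i$ is orthogonal to $r_{i+s}$, but not to a non-zero $r_i$. The proof needs no minimization property, comparison method or formula for the direction vectors. The residual bounds, for cycles of at least $s$ steps, follow from the Cauchy–Schwarz inequality. Three slips in the original statements are corrected.

KEY WORDS: Odir method; restarted Krylov methods; stagnation; non-symmetric indefinite linear systems

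## 1. INTRODUCTION

Let $A$ be a real non-singular matrix of order $n$, and suppose that

$$Ax=f \tag{1}$$

is solved iteratively, with iterates $x_i$ and residuals $r_i=f-Ax_i$. We call a real matrix $B$ *definite* if $(v,Bv)\neq0$ for every real $v\ne0$. Equivalently, its symmetric part is positive definite or negative definite. The *minimal polynomial* of $r_0$ is the monic polynomial $q$ of lowest degree with $q(A)r_0=0$. Norms are Euclidean and arithmetic is exact.

The Odir (Orthodir) method is due to Young and Jea [1]. Three versions of it concern us:

(i) the *full* method, which keeps every direction vector;

(ii) the *restarted* method Odir($m$), which, like GMRES($m$) [2], begins afresh after each cycle of $m$ steps;

(iii) the *continued* method COdir($m,k$) of Chronopoulos and Kincaid [3], which carries $k$ vectors from earlier cycles into the next one.

The main theorem of Reference [3] is its Theorem 3.1. It assumes that $A^s$ is definite and that the minimal polynomial of $r_0$ has degree greater than $(j+1)s$. It concludes that one of the steps $js,\dots,js+s-1$ has non-zero length and lowers the residual norm. Corollaries 3.1 and 4.2 of that paper give rates for versions (ii) and (iii), under conditions which make $A^2$ or $A^8$ definite. The proof expands the direction vectors in powers of $A$ applied to residuals, and then uses induction over the blocks, keeping track of the last non-zero step. The rates are transferred from the $s$-step minimal residual ($s$-MR) method [4].

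The shortest earlier route known to us is the variational argument of Elman [5] and of Eisenstat, Elman and Schultz [6]; see References [7, 8] for recent accounts. Grcar [9, Theorem 1] extended their bound to the case where $P(A)$ is definite for a polynomial with $P(0)=0$; see also References [10, 11]. Written out for Odir, that route has four stages:

1. The residual is orthogonal to the images under $A$ of the earlier directions.
2. The vector $A^sr_i$ lies in the span of the first $i+s$ of these images.
3. By the first stage, $r_{i+s}$ solves a least-squares problem.
4. By the second stage, $r_i-tA^sr_i$ competes in that problem, and one optimizes over $t$.

Here we show that the theorem is complete after the first two stages, and we prove those two from the recurrences. For the rate, one application of the Cauchy–Schwarz inequality takes the place of the optimization, to which it is dual. The saving over Reference [3] is large. The saving over the variational proof, which is already short, is smaller, but it is more than a change of wording: our proof of a non-zero step also applies to versions of Odir for which the third stage is unavailable (Remark 3).

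Neither the bound nor the orthogonality relation is new. The bound is of the Elman–Grcar type. The relation is an instance of the usual Petrov–Galerkin condition, and for $s=1$ it appears in the analysis of the GCR method in Reference [6]. For indices divisible by $s$ it appears in the proof of Corollary 3.1 of Reference [3], where it is derived with the help of the main theorem. Our simplification is to prove the relation first and read the theorem from it.

Section 2 computes the constants. Section 3 proves the main theorem and the bound for Odir($m$), and Section 4 treats COdir($m,k$). Section 5 sums up. No result from the references is used in the proofs.

## 2. CONSTANTS FOR THE RESIDUAL BOUNDS

Let $s\geqslant1$. By compactness of the unit sphere, $A^s$ is definite if and only if there is a number $d>0$ such that

$$|(v,A^sv)|\geqslant d\,\|v\|^2\qquad\text{for all }v\in\mathbb R^n \tag{2}$$

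Any such $d$ is at most $\|A^s\|$, so the constant

$$c=1-\frac{d^2}{\|A^s\|^2}=1-\frac{d^2}{\lambda_{\max}\big((A^s)^{\mathrm T}A^s\big)} \tag{3}$$

lies in $[0,1)$. The main proof uses only (2) and (3). The next proposition supplies $d$ for the matrices of Theorems 2.1 and 2.2 of Reference [3], by the same calculations as in References [3, 4]. Write $M=(A+A^{\mathrm T})/2$ and $N=(A-A^{\mathrm T})/2$.

**Proposition 1.** *Inequality* (2) *holds in each of the following cases:*

(a) $s=2$ *and* $d=\lambda_{\min}(M^2)+\lambda_{\min}(N^2)>0$;

(b) $s=2$ *and* $d=-[\lambda_{\max}(M^2)+\lambda_{\max}(N^2)]>0$;

(c) *$A$ is normal with eigenvalues $\lambda_j$, the numbers $\operatorname{Re}(\lambda_j^s)$ are all positive or all negative, and $d=\min_j|\operatorname{Re}(\lambda_j^s)|$.*

*Proof*

The matrix $MN+NM$ is skew-symmetric, so $(v,A^2v)=(v,M^2v)+(v,N^2v)$. Bounding each term by an extreme eigenvalue gives (a) and (b). In case (c), take an orthonormal basis of eigenvectors $u_j$. For real $v$,

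$$(v,A^sv)=\sum_j\operatorname{Re}(\lambda_j^s)\,|u_j^{\mathrm H}v|^2$$

The coefficients have one sign and the weights $|u_j^{\mathrm H}v|^2$ sum to $\|v\|^2$. ∎

For $\lambda=\alpha+\mathrm i\beta$ we have

$$\operatorname{Re}(\lambda^2)=\alpha^2-\beta^2,\qquad \operatorname{Re}(\lambda^8)=\alpha^8-28\alpha^6\beta^2+70\alpha^4\beta^4-28\alpha^2\beta^6+\beta^8$$

Thus cases (a) and (b) give the constant $c_1$ of Reference [3]. Case (c) gives $c_2$ when $s=2$, and it gives $c_3$ when $s=8$, subject to the following remark.

*Remark 1*

Theorem 2.2(b) of Reference [3] needs two corrections, both in agreement with the proof given there.

First, $c_3$ is printed with $d^8$ in place of $d^2$. For $d\leqslant1$ the printed bound follows from ours, but for $d>1$ it can fail. A skew-symmetric matrix with eigenvalues $\pm2\mathrm i,\pm3\mathrm i,\pm4\mathrm i,\pm5\mathrm i$ has $d=2^8$, and the printed constant $1-2^{64}/5^{16}$ is negative.

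Second, the two spectral regions should be $\operatorname{Re}(\lambda^8)>0$ and $\operatorname{Re}(\lambda^8)<0$, each a union of eight sectors. As worded, the first region consists of the points with $|\beta|<0.198913|\alpha|$ or $|\beta|>0.668179|\alpha|$, and it contains all tenth roots of unity. These are the eigenvalues of the cyclic shift of order 10, a standard example of stagnation (compare Reference [12]). For that matrix $r_0=e_1$ is orthogonal to $Ar_0,\dots,A^8r_0$, so Odir(8) never moves.

## 3. THE ODIR METHOD

We give the value zero to any quotient whose denominator vanishes, so that the sequences below are defined for every $i$. When $A^s$ is definite, this convention is never used before (1) has been solved (Remark 2).

**Algorithm 1.** Odir method

Set $p_0=r_0=f-Ax_0$. For $i=0,1,\dots$ compute

$$x_{i+1}=x_i+a_ip_i,\qquad r_{i+1}=r_i-a_iAp_i,\qquad\text{where}\quad a_i=\frac{(r_i,Ap_i)}{(Ap_i,Ap_i)} \tag{4}$$

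$$p_{i+1}=Ap_i+\sum_{j=0}^{i}b_j^i\,p_j,\qquad\text{where}\quad b_j^i=-\frac{(A^2p_i,Ap_j)}{(Ap_j,Ap_j)} \tag{5}$$

The method Odir($m$) performs $m$ steps, takes $x_m$ as the new $x_0$, and repeats.

**Theorem 3.1.** *Let $A^s$ be definite, and let $d$ and $c$ be as in* (2) *and* (3). *Then Algorithm* 1 *has the following properties for every $i\geqslant0$:*

(a) *if $r_i\neq0$, there is an index $t$ with $i\leqslant t<i+s$ such that $a_t\neq0$ and $\|r_{t+1}\|<\|r_t\|$;*

(b) $\|r_{i+s}\|^2\leqslant c\,\|r_i\|^2$.

*Proof*

Put $W_i=\operatorname{span}\{Ap_0,\dots,Ap_{i-1}\}$, with $W_0=\{0\}$. Equation (5), multiplied by $A$, says that $Ap_{i+1}$ is obtained from $A(Ap_i)$ by a Gram–Schmidt step against $Ap_0,\dots,Ap_i$. Hence the vectors $Ap_j$ are mutually orthogonal, and $AW_i\subseteq W_{i+1}$ for all $i$. Equation (4) removes from $r_0$ its components along these vectors, one at a time. Hence $r_0-r_i\in W_i$ and $r_i\perp W_i$ for all $i$.

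Now $Ar_i=Ap_0-A(r_0-r_i)$ lies in $W_{i+1}$. Therefore $A^sr_i$ lies in $W_{i+s}$, and

$$(r_{i+s},A^sr_i)=0 \tag{6}$$

(a) If $r_i\ne0$, then $(r_i,A^sr_i)\neq0$, so $r_{i+s}\neq r_i$ by (6). Thus $a_tAp_t\ne0$ for some $t$ with $i\leqslant t<i+s$. For this $t$ we have $\|r_{t+1}\|^2=\|r_t\|^2-\|a_tAp_t\|^2<\|r_t\|^2$.

(b) Put $w=r_i-r_{i+s}$. By (2) and (6),

$$d\,\|r_i\|^2\leqslant|(w,A^sr_i)|\leqslant\|w\|\,\|A^s\|\,\|r_i\|$$

so $\|w\|\geqslant d\|r_i\|/\|A^s\|$. Since $w\in W_{i+s}$ is orthogonal to $r_{i+s}$, we get $\|r_{i+s}\|^2=\|r_i\|^2-\|w\|^2\leqslant c\,\|r_i\|^2$. ∎

To recover the original formulation, note that by (5) each $p_j$ is a combination of $r_0,\dots,A^jr_0$. Consequently

$$r_0-r_i\in\operatorname{span}\{Ar_0,\dots,A^ir_0\} \tag{7}$$

**Corollary 3.1** (Theorem 3.1 of Reference [3]). *Let $A^s$ be definite, let $j\geqslant0$, and let the minimal polynomial of $r_0$ have degree greater than $(j+1)s$. Then $a_{js+k-1}\neq0$ and $\|r_{js+k}\|<\|r_{js+k-1}\|$ for some $k$ with $1\leqslant k\leqslant s$.*

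*Proof*

If $r_{js}$ were zero, (7) would give a non-zero polynomial of degree at most $js$ annihilating $r_0$. So Theorem 3.1(a) applies with $i=js$. ∎

In Reference [3] the two residual indices are printed one lower. This is the third slip, since the step of length $a_t$ leads from $r_t$ to $r_{t+1}$.

**Corollary 3.2.** *Let $A^s$ be definite, let $c$ be as in* (3), *and let $m\geqslant s$. Then each cycle of Odir($m$) satisfies*

$$\|r_m\|^2\leqslant c^{\lfloor m/s\rfloor}\|r_0\|^2 \tag{8}$$

*and the method converges to the solution of* (1) *from every initial vector.*

*Proof*

Apply Theorem 3.1(b) $\lfloor m/s\rfloor$ times. The remaining steps are orthogonal projections of the residual and do not increase its norm. As $c<1$, the residuals tend to zero over the cycles, and so do the errors $A^{-1}r_i$. ∎

With Proposition 1, this contains Corollary 3.1 of Reference [3], corrected as in Remark 1. There a cycle consists of $k$ blocks, each of length at least 2 (for $c_1$ and $c_2$) or at least 8 (for $c_3$), and the exponent is $k$. Our exponent, $\lfloor m/2\rfloor$ or $\lfloor m/8\rfloor$ respectively, is at least $k$. No assumption on the minimal polynomial is needed.

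*Remark 2*

The absence of breakdown is a by-product. A denominator in Algorithm 1 vanishes only if some $p_i$ is zero. By (5), all later directions are then zero, so $a_t=0$ for all $t\geqslant i$. If $A^s$ is definite, Theorem 3.1(a) forces $r_i=0$.

*Remark 3*

The proof of a non-zero step uses neither the symmetry nor the positivity of the inner product. Let $[u,v]$ be any bilinear form. In (4) take $a_j=[r_j,Ap_j]/[Ap_j,Ap_j]$, and in (5) choose the coefficients so that $[Ap_{j+1},Ap_l]=0$ for $l\leqslant j$. This is essentially the general Orthodir method of Reference [1].

Suppose that $[Ap_j,Ap_j]\neq0$ for $j<i+s$. The coefficients are then determined by triangular systems, and induction gives $[r_j,Ap_l]=0$ for $l<j\leqslant i+s$. The inclusion $A^sr_i\in W_{i+s}$ does not depend on the values of the coefficients. Hence $[r_{i+s},A^sr_i]=0$, and one of $a_i,\dots,a_{i+s-1}$ is non-zero whenever $[r_i,A^sr_i]\neq0$. In this generality there is no least-squares problem to which the variational proof could appeal.

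## 4. THE COdir($m,k$) METHOD

Let $P_Z$ denote the orthogonal projector onto a subspace $Z$. The bound (8) passes to other methods by the familiar principle that enlarging the projection space cannot enlarge the residual (see, for example, Reference [13]).

**Theorem 4.1.** *Let $A^s$ be definite, let $c$ be as in* (3), *and let $m\geqslant s$. If $r\in\mathbb R^n$ and the subspace $Z$ contains $Ar,\dots,A^mr$, then*

$$\|(I-P_Z)r\|^2\leqslant c^{\lfloor m/s\rfloor}\|r\|^2 \tag{9}$$

*Proof*

Run Algorithm 1 with $r_0=r$. By (7), $r-r_m\in Z$. So $(I-P_Z)r=(I-P_Z)r_m$, whose norm is at most $\|r_m\|$. Now use (8). ∎

For $Z=\operatorname{span}\{Ar,\dots,A^mr\}$, the vector $(I-P_Z)r$ is the residual after one cycle of GMRES($m$) or one iteration of $m$-MR. Theorem 4.1 and Proposition 1 therefore also give Theorems 2.1 and 2.2 of Reference [3], the latter corrected as in Remark 1.

The residuals of COdir($m,k$) depend only on the subspaces that the method builds, so we state it in terms of these. Its orthogonalization step is understood, as in Reference [3], to make the new block orthogonal to all the stored vectors.

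**Algorithm 2.** COdir($m,k$) method, in terms of subspaces

Set $r=f-Ax$ and $U=\{0\}$. Repeat the following outer iteration:

1. Form $V=\operatorname{span}\{Ar,\dots,A^mr\}$.
2. Orthogonalize it against the stored vectors: $\tilde V=(I-P_U)V$.
3. Set $r^+=r-P_{\tilde V}r$, and update $x$ so that its residual is $r^+$.
4. Let $U^+\subseteq U+V$ be the span of the (at most $k$) vectors that are kept. Replace $r$ and $U$ by $r^+$ and $U^+$.

Reference [3] keeps the most recent vectors and explains how to update $x$ with little storage. The rule for selecting the vectors has no effect on the next result.

**Corollary 4.1.** *Let $A^s$ be definite, let $c$ be as in* (3), *and let $m\geqslant s$ and $k\geqslant0$. Then every outer iteration of Algorithm* 2 *satisfies*

$$\|r^+\|^2\leqslant c^{\lfloor m/s\rfloor}\|r\|^2 \tag{10}$$

*and the method converges to the solution of* (1).

*Proof*

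Suppose that $r\perp U$, as is true at the start. The space $Z=U+V$ is the orthogonal sum of $U$ and $\tilde V$, so $r^+=(I-P_Z)r$. Theorem 4.1 gives (10). Moreover, $r^+$ is orthogonal to $Z\supseteq U^+$, so the supposition holds at the next outer iteration. Convergence follows from $c<1$. ∎

With Proposition 1, this contains Corollary 4.2 of Reference [3], again with the corrections of Remark 1.

## 5. SUMMARY

The Odir recurrences make $r_{i+s}$ orthogonal to $A^sr_i$. If $A^s$ is definite and $r_i\ne0$, then $r_i$ is not orthogonal to that vector, so the residual changes within $s$ steps. This proves the theorem of Chronopoulos and Kincaid, for a block starting at any index. Estimating the change by the Cauchy–Schwarz inequality gives their residual bounds, in corrected form, for Odir($m$) and COdir($m,k$) with $m\geqslant s$.
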